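\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cs}{\mathcal S}
\newcommand{\cl}{\mathcal L}
\newcommand{\cw}{\mathcal W}
\newcommand{\ch}{\mathcal H}
\newcommand{\fm}{\mathfrak m}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
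\numberwithin{equation}{section}

\title[Regime Switching Games with Unbounded Costs]{$N$-Player Stochastic Differential Games with Regime Switching and Unbounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Nash system of an $N$-player stochastic differential game with regime switching. The noise is uncontrolled and uniformly nondegenerate, the controls are unbounded and enter the drift linearly, and each player pays a strongly convex cost of quadratic growth for her own control. Wang and Chakraborty solved this system when the state costs and the uncontrolled drift are bounded. We prove that when these data are Lipschitz and possibly unbounded, it has exactly one solution of linear growth on any time horizon. No monotonicity or smallness is assumed. The gradient of the solution is bounded independently of the switching rates and of the number of regimes, and it gives the only Nash equilibrium in bounded closed-loop strategies. We then pass to a wider class, with locally Lipschitz terminal costs, Borel running costs, bounded Borel control coefficients and a Borel drift of linear growth. In this class, state costs of sublinear growth always give a solution and a Markovian equilibrium. In contrast, there is a two-player game in the class, with state costs of linear growth, whose Nash system has no solution of polynomial growth.
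\end{abstract}

\maketitle

\section{Introduction}

Closed-loop equilibria of a stochastic differential game are described by the Nash system, which has one Hamilton--Jacobi--Bellman equation for each player. If the environment switches according to a Markov chain, there is one equation for each player and each regime. Unbounded controls make the coupling quadratic in the gradient. The basic example, with a single regime, is
\begin{equation}\label{eq:model}
\partial_t v_i+\Delta v_i-\tfrac12|\nabla_{x^i}v_i|^2-\sum_{j\ne i}\nabla_{x^j}v_j\cdot\nabla_{x^j}v_i+F_i=0,\qquad v_i(T,\cdot)=g_i .
\end{equation}
This paper asks how fast the costs $F_i$ and $g_i$ may grow. Even a cost such as the distance to a target, or to the other players, is unbounded.

The PDE approach to nonzero-sum games goes back to Friedman \cite{Fr}. Quadratic Nash systems were solved by Bensoussan and Frehse \cite{BF00,BF02}. On the whole space and for bounded costs, see Carmona and Delarue \cite[Proposition 6.26]{CD}, Xing and \v Zitkovi\'c \cite{XZ}, and Jackson \cite{J1,J2}. Wang and Chakraborty \cite{WC} added regime switching. Their main theorem gives a unique bounded solution with bounded gradient. It assumes that the terminal costs, the running costs at zero control and the uncontrolled drift are bounded.

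The results we know for unbounded costs need additional structure. Hamad\`ene and Mu \cite{HM} use compact action sets. Xing and \v Zitkovi\'c \cite[Theorem 2.14]{XZ} allow subquadratic terminal data under their condition (AB), which the cross terms in \eqref{eq:model} violate already for $N=2$. Fan, Hu and Tang \cite{FHT} treat backward stochastic systems with unbounded terminal values, when the quadratic interaction is absent, triangular or small. The works \cite{CR,CZ,JM} rely on monotonicity or semimonotonicity of the costs. The difficulty can be seen in \eqref{eq:model}. If $G_i$ is Lipschitz and $u_i=v_i-G_i$, the equation for $u_i$ contains the terms $\nabla_{x^j}u_j\cdot\nabla_{x^j}G_i$, $j\ne i$. These do not vanish at an extremum of $u_i$, so the maximum principle no longer bounds the components one at a time.

We work throughout with a bounded, Lipschitz, uniformly nondegenerate diffusion coefficient, a drift that is affine in the controls, and strongly convex control costs of quadratic growth (Hypothesis~\ref{hyp:main}). Our results fall into two groups.

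\smallskip\noindent
{\bf Lipschitz costs.} Suppose that the terminal costs are Lipschitz, and that the running state costs and the uncontrolled drift are Lipschitz up to bounded Borel terms.
\emph{(i) Well-posedness:} For every $N$ and $T$ the Nash system has exactly one solution of linear growth. Its gradient is bounded by a constant that does not depend on the Markov chain (Theorem~\ref{thm:main}). This contains the main theorem of \cite{WC}, and to our knowledge it is new even for \eqref{eq:model}.
\emph{(ii) Equilibrium:} The associated feedback is the only Nash equilibrium in bounded strategies, including path-dependent ones (Theorem~\ref{thm:NE}).

\smallskip\noindent
{\bf Growth conditions alone.} Suppose now only that the terminal costs are locally Lipschitz, and that the running costs, the bounded control coefficients and the linearly growing drift are Borel.
\emph{(i) Existence:} If the state costs are $o(|x|)$, the Nash system has a solution of linear growth and the game has a Markovian equilibrium (Theorem~\ref{thm:sub}). We do not claim uniqueness here.
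\emph{(ii) Nonexistence:} In this class $o(|x|)$ cannot be replaced by $O(|x|)$. There is a two-player game with state costs of linear growth whose Nash system has no solution of polynomial growth (Theorem~\ref{thm:counter}). For a single player, by comparison, subquadratic costs are allowed; see for instance \cite{BH}.

\smallskip
The main new tool is Lemma~\ref{lem:key}. Where $|u_j|\le K$ for all $j$, the function
\[
w=\pm u_i-\varepsilon\sum_j\log(2+u_j/K)
\]
differs from $\pm u_i$ by at most $1$ and satisfies a scalar differential inequality whose constant is \emph{linear} in $K$. The logarithms bring in a fraction of order $1/K$ of every player's control cost, and this absorbs the drift exerted by the other players. The passage from a supremum bound to a gradient bound follows known lines. It uses an exponential Lyapunov function of the type in \cite{BF02,XZ}, and the classical principle that small oscillation controls the gradient; see \cite{LSU,BF02,J1}. We run this argument along the paths of the chain, with the heat kernel bounds of \cite{MPZ}, so that the switching rates never enter.

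\emph{Structure and Organization of the Paper.}
Section~\ref{sec:lip} sets up the game and proves the a priori estimates, the main theorem and the uniqueness of the equilibrium. Section~\ref{sec:mf} specializes to mean field interaction. Section~\ref{sec:growth} treats costs of sublinear and of linear growth.

\begin{notation}
\begin{enumerate}[label={(N\arabic*)}]
\item $|\cdot|$ is the Euclidean or Frobenius norm, $\jb x=(1+|x|^2)^{1/2}$, $\BB_r(x)$ is an open ball, and $\BB_r=\BB_r(0)$.
\item Players are indexed by $i,j$ and regimes by $k,l$. For $u=(u_i(t,x,k))$ we put $\|u\|(t,x)=\max_{i,k}|u_i(t,x,k)|$.
\item Growth and Lipschitz conditions refer to $x$ and are uniform in the other variables.
\end{enumerate}
\end{notation}

\section{Regime Switching $N$-player Game with Lipschitz Costs}\label{sec:lip}

\subsection{The game}
Fix $T>0$, a finite set $\cs$ and a generator $Q=(q_{kl})$ on $\cs$. The state $X\in\R^n$ starts from $(X_t,I_t)=(x,k)$ and follows
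\begin{equation}\label{eq:sde}
dX_s=\Big(b(s,X_s,I_s)+\sum_{j=1}^NB_j(s,X_s,I_s)\alpha^j_s\Big)ds+\sigma(s,X_s,I_s)\,dW_s .
\end{equation}
Here $W$ is an $n$-dimensional Brownian motion and $I$ is a Markov chain with generator $Q$, relative to a common filtration. Player $i$ chooses $\alpha^i$ with values in $\R^m$ and minimizes
\[
J_i=\E\Big[\int_t^T\big(F_i(s,X_s,I_s)+\ell_i(s,X_s,\alpha^i_s,I_s)\big)ds+g_i(X_T,I_T)\Big].
\]
We normalize $\ell_i(t,x,0,k)=0$ and call $F_i$ and $g_i$ the state costs.

\begin{definition}
A strategy is a predictable functional of the path of $(X,I)$. A profile $\alpha=(\alpha^1,\dots,\alpha^N)$ is admissible if \eqref{eq:sde} has a weak solution, unique in law, and $\E\int_t^T|\alpha_s|^2ds<\infty$. It is a Nash equilibrium if, in addition, no player can lower her cost by a unilateral change of strategy that leads to an admissible profile.
\end{definition}

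\subsection{Assumptions}
The first hypothesis is in force throughout the paper.

\begin{hypothesis}\label{hyp:main}
All coefficients are Borel, and there are $L,\lambda>0$ such that for every $i$:
\begin{enumerate}[label={(H\arabic*)}]
\item\label{H1} $\sigma$ is continuous in $(t,x)$ and $L$-Lipschitz, and $a=\frac12\sigma\sigma^\top$ satisfies $\lambda\,\mathrm{Id}\le a\le L\,\mathrm{Id}$.
\item\label{H2} $|B_i|\le L$ and $|b|\le L\jb x$.
\item\label{H3} $\ell_i$ is $C^1$ in $\alpha$, $\ell_i-\lambda|\alpha|^2$ is convex in $\alpha$, and $|\nabla_\alpha\ell_i|\le L(1+|\alpha|)$.
\item\label{H4} $g_i$ is locally Lipschitz, and $F_i,g_i$ have at most linear growth.
\end{enumerate}
\end{hypothesis}

The second is assumed only where stated.

\begin{hypothesis}\label{hyp:lip}
Each $g_i$ is $L$-Lipschitz, $|F_i(t,0,k)|+|g_i(0,k)|\le L$, and
\[
|b(t,x,k)-b(t,y,k)|+|F_i(t,x,k)-F_i(t,y,k)|\le L(1+|x-y|).
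\]
\end{hypothesis}

\begin{remark}\label{rem:WC}
The game of \cite[Section 2]{WC} satisfies both hypotheses. There $n=Nd$, $\sigma$ is block diagonal, $B_j$ acts on the $j$-th block and does not depend on $x$, and $b,F_i,g_i,\nabla g_i$ are bounded. The smoothness and the convexity in $x$ assumed in \cite{WC} are not needed here.
\end{remark}

Unless stated otherwise, constants $C,C_0,C_1,\dots$ depend only on $n,m,N,T,L,\lambda$. In particular they depend neither on $\cs$ nor on $Q$.

\subsection{The $N$-player Nash system}
We often omit the arguments $(t,x,k)$. The next lemma is standard.

\begin{lemma}\label{lem:min}
We have $\frac\lambda2|\alpha|^2-C\le\ell_i(\alpha)\le C(1+|\alpha|^2)$. For $\rho\in(0,\infty]$ and $p\in\R^n$, the function $\alpha\mapsto p\cdot B_i\alpha+\ell_i(\alpha)$ has a unique minimizer $\hat\alpha_i^\rho(p)$ on $\{|\alpha|\le\rho\}$. On that set it exceeds its minimum by at least $\lambda|\alpha-\hat\alpha_i^\rho(p)|^2$. The minimizer is Borel in all variables, and
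\[
|\hat\alpha^\rho_i(p)|\le C(1+|p|),\qquad|\hat\alpha^\rho_i(p)-\hat\alpha^\rho_i(p')|\le C|p-p'|.
\]
\end{lemma}

\begin{proof}
By \ref{H3}, $\lambda|\alpha|^2-L|\alpha|\le\ell_i(\alpha)\le L(|\alpha|+|\alpha|^2)$. Strong convexity gives the unique minimizer and the quadratic gap, and measurable selection gives measurability. Comparison with $\alpha=0$ yields the growth bound. Adding the gap inequalities for $p$ and $p'$ yields the Lipschitz bound.
\end{proof}

Write $\hat\alpha_i=\hat\alpha_i^\infty$. For a vector field $c(t,x,k)$ let
\[
\cl^cw=\partial_tw+\tr(a\nabla^2w)+c\cdot\nabla w+\sum_{l\ne k}q_{kl}\big(w(t,x,l)-w(t,x,k)\big).
\]
The Nash system is
\begin{equation}\label{eq:Nash}\tag{Nash}
\begin{gathered}
\cl^bv_i+\beta\cdot\nabla v_i+\ell_i(\alpha_i)+F_i=0,\qquad v_i(T,\cdot)=g_i,\\
\text{where }\ \alpha_j=\hat\alpha_j(\nabla v_j)\ \text{ and }\ \beta=\textstyle\sum_jB_j\alpha_j .
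\end{gathered}
\end{equation}

\begin{definition}
Let $O\subset\R^n$ be open. A continuous function $w$ on $[t_0,t_1]\times O\times\cs$ is of class $\cw$ if the following holds for all $O'\Subset O$, $t'<t_1$, $p<\infty$ and $k$: the function $w(\cdot,\cdot,k)$ is in $W^{1,2}_p((t_0,t')\times O')$, and its gradient is bounded on $[t_0,t_1)\times O'$. A solution of \eqref{eq:Nash} on $[t_0,T]\times O$ is a family $v=(v_i)$ of class $\cw$ that satisfies the terminal condition, and the equations almost everywhere. By default $O=\R^n$.
\end{definition}

By the Sobolev embedding, the gradient of a function of class $\cw$ is continuous for $t<t_1$. We use three facts from the linear theory.

\begin{enumerate}[label={(L\arabic*)}]
\item\label{L1} It\^o's formula holds for functions of class $\cw$; apply \cite[Section 2.10]{Kr} between the jumps of $I$. Hence, if $c$ is bounded and $\cl^cw\ge0$ a.e.\ in a bounded space-time domain, in all regimes, then $w$ is at most its maximum over the terminal and lateral boundary and over the regimes.
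\end{enumerate}
For the other two, let $c$ be $\nu$-Lipschitz with $|c|\le\nu\jb x$. Let $X$ be the diffusion with coefficients $(c,\sigma)$ started from $(t,x,k)$, and let
\begin{equation}\label{eq:flow}
\dot\xi_s=c(s,\xi_s,I_s),\qquad\xi_t=x .
\end{equation}
Let $\E^I$ denote expectation given the whole path of $I$. Given this path, $X$ is an ordinary diffusion whose coefficients are measurable in time.
\begin{enumerate}[label={(L\arabic*)},start=2]
\item\label{L2} By \cite[Theorem 1.2 and Remark 1.3]{MPZ}, the conditional density $p_s(x,y)$ of $X_s$ satisfies
\[
C^{-1}e^{-C|y-\xi_s|^2/(s-t)}\le(s-t)^{n/2}p_s(x,y)\le C,\qquad\int|\nabla_xp_s(x,y)|\,dy\le\frac{C}{\sqrt{s-t}},
\]
where $C$ may also depend on $\nu$, but not on the path. Together with the usual stability estimate for Lipschitz SDEs, this gives
\begin{equation}\label{eq:smooth}
\Lip\big(x\mapsto\E^I\varphi(X_s)\big)\le C\min\big\{\Lip\varphi,\ (s-t)^{-1/2}\sup|\varphi|\big\}.
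\end{equation}
\item\label{L3} Let $\varphi$ be Lipschitz, and let $\psi$ be Borel and either bounded, or Lipschitz with linear growth. Then $w(t,x,k)=\E[\varphi(X_{t_1},I_{t_1})+\int_t^{t_1}\psi(s,X_s,I_s)ds]$ is the only function of class $\cw$ and of linear growth with $\cl^cw+\psi=0$ and $w(t_1,\cdot)=\varphi$. This is the Feynman--Kac formula, combined with \eqref{eq:smooth} and the $L^p$ theory of \cite[Chapter IV]{LSU}.
\end{enumerate}

\subsection{Unique solvability of \eqref{eq:Nash}}

\subsubsection{Strategy of proof}
Let $v$ be a solution on $[t_0,T]$. Let $G=(G_i)$ be of class $\cw$ with $|\nabla G_i|\le\Gamma$, and put $e_i=\cl^bG_i+F_i$. Then $u=v-G$ satisfies
\begin{equation}\label{eq:u}
\cl^bu_i+\beta\cdot(\nabla u_i+\nabla G_i)+\ell_i(\alpha_i)+e_i=0 .
\end{equation}
In Section~\ref{sec:growth} we take $G=0$. Under Hypothesis~\ref{hyp:lip}, let $\bar b$ and $\bar F_i$ be the mollifications of $b$ and $F_i$ in $x$ at scale one. They are $C$-Lipschitz and $|b-\bar b|+|F_i-\bar F_i|\le C$. We then define $G$ through \ref{L3} by
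\begin{equation}\label{eq:G}
\cl^{\bar b}G_i+\bar F_i=0,\qquad G_i(T,\cdot)=g_i .
\end{equation}
For this choice $e_i=(b-\bar b)\cdot\nabla G_i+F_i-\bar F_i$, and by \eqref{eq:smooth}
\begin{equation}\label{eq:Gbounds}
\|G\|\le C\jb x,\qquad\Gamma\le C,\qquad\|e\|\le C,\qquad u(T,\cdot)=0 .
\end{equation}
We bound first $u$ and then $\nabla u$. A short-time fixed point argument can then be iterated. We begin with the scalar inequality announced in the introduction.

\begin{lemma}\label{lem:key}
There are constants $\varepsilon,C_0>0$ with the following property. Let $K\ge1$, and let $u$ satisfy \eqref{eq:u} and $\|u\|\le K$ on an open set. For any $i$ and either sign put
\[
w=\pm u_i-\varepsilon\sum_{j=1}^N\log\Big(2+\frac{u_j}K\Big).
\]
Then $\pm u_i-1\le w\le\pm u_i$ on this set, and almost everywhere there
\begin{equation}\label{eq:key}
\cl^bw\ge-C_0K\big(|\nabla w|^2+\Gamma^2\big)-C_0-2\|e\| .
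\end{equation}
\end{lemma}

\begin{proof}
Take $\varepsilon\le1/(2N)$. Each logarithm lies in $[0,\log3]$, which gives the first claim. Put
\[
\theta_j=\frac{\varepsilon}{2K+u_j}\in\Big[\frac\varepsilon{3K},\frac\varepsilon K\Big],\qquad S=\sum_j\theta_j^2|\nabla u_j|^2,
\]
and note that $\sum_j\theta_j\le1$. We have $w=h(u)$, where $h$ is convex on $[-K,K]^N$, $\partial_jh=\pm\delta_{ij}-\theta_j$ and $\nabla^2h=\operatorname{diag}(\theta_j^2/\varepsilon)$. By convexity, for each regime $l$,
\[
w(t,x,l)-w(t,x,k)\ge\nabla h(u(t,x,k))\cdot\big(u(t,x,l)-u(t,x,k)\big).
\]
Hence $\cl^bw\ge\sum_j\partial_jh\,\cl^bu_j+\lambda S/\varepsilon$. Inserting \eqref{eq:u} gives
\begin{equation}\label{eq:key1}
\cl^bw\ge\Big[\frac\lambda\varepsilon S-|\ell_i(\alpha_i)|\Big]+\Big[\sum_j\theta_j\ell_j(\alpha_j)-|\beta|\big(|\nabla w|+2\Gamma\big)\Big]-2\|e\| .
\end{equation}

Since $\pm\nabla u_i=\nabla w+\sum_j\theta_j\nabla u_j$, Lemma~\ref{lem:min} yields
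\[
|\ell_i(\alpha_i)|\le C(1+\Gamma^2+|\nabla u_i|^2)\le C_1(1+\Gamma^2+|\nabla w|^2+S),
\]
with $C_1$ independent of $\varepsilon$ and $K$. Fix $\varepsilon=\min\{1/(2N),\lambda/C_1\}$. The first bracket in \eqref{eq:key1} is then at least $-C_1(1+\Gamma^2+|\nabla w|^2)$.

By Lemma~\ref{lem:min} again,
\[
\sum_j\theta_j\ell_j(\alpha_j)\ge\frac{\varepsilon\lambda}{6K}\sum_j|\alpha_j|^2-C\ge\frac{|\beta|^2}{CK}-C .
\]
By Young's inequality the second bracket is at least $-CK(|\nabla w|^2+\Gamma^2)-C$. This proves \eqref{eq:key}.
\end{proof}

Next we compare the size of $u$ on a ball with its size on the doubled ball. By \ref{H1} and \ref{H2} there is a constant $\kappa\le C$ such that, for every $s$, the function $\varrho(t,x)=e^{\kappa(s-t)}\jb x$ satisfies $\cl^b\varrho\le0$. Given $[s-\tau,s]\subset[t_0,T]$ and $R\ge1$, set
\[
D_R=\{(t,x):s-\tau\le t\le s,\ \varrho(t,x)\le R\},\qquad K(R)=1+\sup_{D_R}\|u\| .
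\]

\begin{proposition}\label{prop:double}
Let $u$ satisfy \eqref{eq:u}. Put $A=\sup_{\jb x\le2R}\|u\|(s,x)$ and $E=\operatorname*{ess\,sup}_{D_{2R}}\|e\|$. Then
\begin{equation}\label{eq:double}
K(R)\le A+2\tau E+C\Big(1+\frac{K(2R)}R\Big)+C\tau K(2R)\Big(\Gamma^2+\frac{K(2R)^2}{R^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $K=K(2R)$ and $\mu=K/R$, and let $w$ be as in Lemma~\ref{lem:key}. Consider the barrier
\[
\Psi=A+\mu\log\big(1+e^{\varrho-R}\big)+\gamma(s-t).
\]
It satisfies $|\nabla\Psi|\le C\mu$ and $\cl^b\Psi\le-\gamma+C\mu$. Choose $\gamma=2E+C(1+\mu)+CK(\Gamma^2+\mu^2)$ with $C$ so large that
\[
\cl^b\Psi\le-C_0K(|\nabla\Psi|^2+\Gamma^2)-C_0-2E .
\]
Subtracting this from \eqref{eq:key} gives $\cl^c(w-\Psi)\ge0$ in $D_{2R}$, where the drift $c=b+C_0K\nabla(w+\Psi)$ is bounded there.

At $t=s$ we have $w\le A\le\Psi$. Where $\varrho=2R$ we have $w\le K=\mu R\le\Psi$. By \ref{L1}, $w\le\Psi$ in $D_{2R}$. Therefore $\pm u_i\le1+A+\mu+\gamma\tau$ in $D_R$, which gives \eqref{eq:double}.
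\end{proof}

\begin{proposition}\label{prop:sup}
Assume Hypothesis~\ref{hyp:lip} and define $G$ by \eqref{eq:G}. Every solution $v$ of \eqref{eq:Nash} on $[t_0,T]$ with linear growth satisfies $\|v-G\|\le C$.
\end{proposition}

\begin{proof}
\emph{Step 1: $u$ is bounded.} There is a constant $M$, depending on $v$ but not on $s$ or $\tau$, such that $K(R)\le MR$ for $R\ge1$. Suppose that $u(s,\cdot)$ is bounded. Take $\tau$ so small that $C\tau(\Gamma^2+4M^2)\le\frac14$, with $C$ from \eqref{eq:double}. Then
\[
K(R)\le A'+\tfrac14K(2R)\qquad(R\ge1),
\]
with $A'$ independent of $R$. Iterating $j$ times gives $K(R)\le\frac43A'+2^{-j}MR$. Letting $j\to\infty$, we see that $u$ is bounded on $[s-\tau,s]$. Starting from $u(T,\cdot)=0$, we cover $[t_0,T]$ in finitely many steps.

\emph{Step 2: the bound is uniform.} We may now let $R\to\infty$ in \eqref{eq:double}. By \eqref{eq:Gbounds},
\[
K(\infty)\le\sup_x\|u\|(s,x)+C+C\tau\Gamma^2K(\infty).
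\]
If $C\tau\Gamma^2\le\frac12$, then $K(\infty)\le2\sup_x\|u\|(s,x)+2C$. This step length does not depend on $v$, and iteration gives the claim.
\end{proof}

We turn to the gradient. The estimate is stated in a local form, which is also used in Section~\ref{sec:growth}.

\begin{proposition}\label{prop:grad}
Let $\nu\ge0$ and $M,R\ge1$, and let $c$ be $\nu$-Lipschitz with $|c|\le\nu\jb x$. Let $u=(u_i)$ be of class $\cw$ on $[t_0,T]\times O$, where $O$ contains the ball $\{\jb x\le Re^{\nu T}\}$. Suppose that on this ball each $u_i(T,\cdot)$ is $M$-Lipschitz, $\|u\|\le M$, and
\[
\cl^cu_i+\tilde\beta\cdot\nabla u_i+r_i=0,\qquad|\tilde\beta|\le M(1+|\nabla u|),\qquad|r_i|\le M(1+|\nabla u|+|\nabla u_i|^2).
\]
Then $|\nabla u|\le C$ for $t<T$ and $\jb x\le R-4$, where $C$ depends only on $n,N,T,L,\lambda,\nu,M$.
\end{proposition}

\begin{proof}
In this proof constants may also depend on $\nu$ and $M$. Put $d(t,x)=Re^{\nu t}-\jb x$. It is $1$-Lipschitz in $x$, and $\partial_td+c\cdot\nabla d\ge\nu d$. Hence $d$ is nondecreasing along the flow \eqref{eq:flow} once it is nonnegative.

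Fix $(t,x,k)$, and let $\xi$ be the flow started there. Let $X$ and $X'$ be the diffusions with coefficients $(c,\sigma)$ started from $(t,x,k)$ and $(t,x',k)$. By Gronwall's lemma,
\begin{equation}\label{eq:moment}
\E|X'_s-\xi_s|^2\le C(|x'-x|^2+s-t).
\end{equation}
Below, $s_1\in(t,T]$, and $\fm$ is a random vector in $[-M,M]^N$ that is a function of $(I_s)_{t\le s\le s_1}$. We write $\fm_s$ for its conditional expectation given the chain up to time $s$. This is a bounded, purely discontinuous martingale.

\emph{Step 1: an energy inequality.} Let $\zeta=\zeta_0(d)$, where $\zeta_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Then $|\nabla\zeta|\le C$ and $\cl^c\zeta^2\ge-C$. We claim that if $d(t,x')\ge1$, then
\begin{equation}\label{eq:energy}
\begin{split}
|u(t,x',k)-\E\fm|^2+\E\int_t^{s_1}&|\zeta\nabla u|^2(s,X'_s,I_s)\,ds\\
&\le C\,\E\big[\zeta^2|u-\fm|^2(s_1,X'_{s_1},I_{s_1})\big]+C(s_1-t).
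\end{split}
\end{equation}
Choose $\gamma\ge2$ with $\lambda\gamma^2-M\gamma\ge M^2/(2\lambda)+3$, and let
\[
h(y)=\exp\Big(\sum_i(\cosh(\gamma y_i)-1)\Big)-1 .
\]
This function is convex, and $|y|^2\le h(y)\le C|y|^2$ on $[-2M,2M]^N$. Put $Y_s=u(s,X'_s,I_s)-\fm_s$ and $Z=\sum_i\gamma\sinh(\gamma Y^i)\nabla u_i$. In It\^o's formula for $h(Y)$ the jump correction is nonnegative, by convexity. On the support of $\zeta$ the remaining drift is at least
\[
(1+h(Y))\Big[\lambda|Z|^2-\tilde\beta\cdot Z+\sum_i\big(\lambda\gamma^2\cosh(\gamma Y^i)|\nabla u_i|^2-\gamma\sinh(\gamma Y^i)r_i\big)\Big].
\]
We have $\lambda|Z|^2-\tilde\beta\cdot Z\ge-M^2(1+|\nabla u|^2)/(2\lambda)$. By the choice of $\gamma$, the bracket is at least $3|\nabla u|^2-C(1+|\nabla u|)$. So the drift of $h(Y)$ is at least $2|\nabla u|^2-C$. The drift of $\zeta^2h(Y)$ is therefore at least
\[
2\zeta^2|\nabla u|^2-C\zeta|\nabla u|-C\ge\zeta^2|\nabla u|^2-C .
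\]
Taking expectations proves \eqref{eq:energy}.

\emph{Step 2: a modulus of continuity.} We show that for every $\epsilon>0$ there is $\rho_0>0$, depending only on $\epsilon$ and the constants, such that
\begin{equation}\label{eq:modulus}
|u(t,x',k)-u(t,x,k)|\le\epsilon\qquad\text{if }d(t,x)\ge2\text{ and }|x'-x|\le\rho_0 .
\end{equation}
This is clear for $t=T$. Let $t<T$, $\Lambda\ge1$, $0<\rho_0<\rho_1\le1/\Lambda$ and $|x'-x|\le\rho_0$.

If $T-t\le\rho_1^2$, take $s_1=T$ and $\fm=u(T,\xi_T,I_T)$. By \eqref{eq:energy}, \eqref{eq:moment} and the Lipschitz bound at time $T$, we get $|u(t,x',k)-\E\fm|^2\le C\rho_1^2$.

If $T-t>\rho_1^2$, first use \eqref{eq:energy} for $X$ with $\fm=0$. It gives $\E\int_t^T|\zeta\nabla u|^2(s,X_s,I_s)ds\le C$. Hence there is $\rho\in[\rho_0,\rho_1]$ such that, for $s_1=t+\rho^2$,
\[
\rho^2\,\E|\zeta\nabla u|^2(s_1,X_{s_1},I_{s_1})\le C/\log(\rho_1/\rho_0).
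\]
Let $\BB=\BB_{\Lambda\rho}(\xi_{s_1})$, on which $\zeta(s_1,\cdot)=1$, and let $\fm$ be the average of $u(s_1,\cdot,I_{s_1})$ over $\BB$. By \ref{L2}, the conditional density of $X'_{s_1}$ is at most $C\rho^{-n}$, and that of $X_{s_1}$ is at least $\rho^{-n}/C_\Lambda$ on $\BB$. Poincar\'e's inequality gives
\begin{align*}
\E^I\big[\mathbf 1_{\BB}|u-\fm|^2(s_1,X'_{s_1},I_{s_1})\big]&\le C\Lambda^2\rho^{2-n}\int_{\BB}|\nabla u(s_1,y,I_{s_1})|^2dy\\
&\le C_\Lambda\rho^2\,\E^I|\zeta\nabla u|^2(s_1,X_{s_1},I_{s_1}).
\end{align*}
Moreover $\PP(X'_{s_1}\notin\BB)\le C\Lambda^{-2}$ by \eqref{eq:moment}, and we apply \eqref{eq:energy} once more.

In both cases we have found $\fm$, independent of $x'$, with
\[
|u(t,x',k)-\E\fm|^2\le C\Lambda^{-2}+C\rho_1^2+C_\Lambda/\log(\rho_1/\rho_0).
\]
Choosing $\Lambda$, then $\rho_1$, then $\rho_0$ proves \eqref{eq:modulus}.

\emph{Step 3: the gradient.} Let $\delta=\min\{1,(d-3)^+\}$. The supremum $\Theta$ of $\delta|\nabla u|$ over $t<T$ and all $x,k$ is finite, because $u$ is of class $\cw$. It suffices to bound $\Theta$, and we may assume $\Theta\ge4$. Choose $(t,x,k)$ such that $P=|\nabla u(t,x,k)|$ satisfies $\delta(t,x)P\ge\Theta/2$. Then $1/P\le\delta(t,x)/2$. If $t\le s<T$ and $|y-\xi_s|\le1/P$, then $\delta(s,y)\ge\delta(t,x)/2$, and so
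\begin{equation}\label{eq:4P}
|\nabla u(s,y,l)|\le4P\qquad\text{for all }l .
\end{equation}

Let $\eta\in(0,1)$, $s_1=\min\{t+\eta^2/P^2,T\}$ and $\fm=u(s_1,\xi_{s_1},I_{s_1})$. Fix $\chi\in C_c^\infty(\BB_1;[0,1])$ equal to $1$ near $0$, and put $\chi_s(y)=\chi(P(y-\xi_s))$. For $x'$ near $x$, It\^o's formula for $\chi_s(X'_s)Y_s$ gives
\[
u(t,x',k)-\E\fm=\E\Big[\varphi(X'_{s_1})-\int_t^{s_1}\psi_s(X'_s)\,ds\Big].
\]
Here $\varphi=\chi_{s_1}\,(u(s_1,\cdot,I_{s_1})-\fm)$ and, with all functions evaluated at $(s,\cdot,I_s)$,
\[
\psi_s=\chi_s\cl^cu+2\nabla u\,a\nabla\chi_s+(u-\fm_s)\big(\tr(a\nabla^2\chi_s)+(c-\dot\xi_s)\cdot\nabla\chi_s\big).
\]
The functions $\varphi$ and $\psi_s$ depend on the path of $I$ but not on $x'$. By \eqref{eq:4P} and the Lipschitz bound on $c$, we have $|\psi_s|\le CP^2$. If $s_1=T$, then $\Lip\varphi\le C$. We condition on the chain, apply \eqref{eq:smooth}, and differentiate at $x'=x$. This gives
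\[
P\le C\eta P+C\quad\text{if }s_1=T,\qquad P\le C\eta P+\frac{CP}{\eta}\,\E\sup|\varphi|\quad\text{if }s_1<T .
\]
Fix $\eta$ with $C\eta\le\frac13$, and then $\epsilon$ with $C\epsilon/\eta\le\frac13$. In the first case $P\le\frac32C$. In the second case, $1/P\le\rho_0$ would give $\sup|\varphi|\le\epsilon$ by \eqref{eq:modulus}, and hence $P\le\frac23P$, which is absurd. So $P<1/\rho_0$. Since $\Theta\le2P$, the proof is complete.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Under Hypotheses~\ref{hyp:main} and~\ref{hyp:lip}, the system \eqref{eq:Nash} has exactly one solution of linear growth on $[0,T]\times\R^n$. Its gradient is continuous on $[0,T)\times\R^n$, and with $G$ from \eqref{eq:G},
\[
|v_i-G_i|+|\nabla v_i|\le C .
\]
The constant depends only on $n,m,N,T,L,\lambda$, and not on $\cs$ or $Q$. If all $F_i$ and $g_i$ are bounded, then so is $v$.
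\end{theorem}

\begin{proof}
Let $v$ be a solution of linear growth on some $[t_0,T]$. Proposition~\ref{prop:sup} bounds $u=v-G$. Apply Proposition~\ref{prop:grad} with
\[
c=\bar b,\qquad\tilde\beta=\beta+b-\bar b,\qquad r_i=\beta\cdot\nabla G_i+\ell_i(\alpha_i)+e_i ,
\]
and let $R\to\infty$. We obtain $|u|+|\nabla u|\le C$, uniformly in $t_0$.

Write \eqref{eq:u} as $\cl^{\bar b}u+H(t,x,\nabla u,k)=0$. By Lemma~\ref{lem:min}, \ref{H3} and \eqref{eq:Gbounds}, $H$ is bounded and Lipschitz on bounded sets of its gradient argument, uniformly in $(t,x,k)$. Suppose a solution of linear growth is known on $[s,T]$; initially $s=T$. For a bounded Borel function $z$ on $[s-\tau,s)\times\R^n\times\cs$, let $w^z$ be the solution given by \ref{L3} of
\[
\cl^{\bar b}w^z+H(z)=0,\qquad w^z(s,\cdot)=u(s,\cdot).
\]
By \eqref{eq:smooth},
\begin{align*}
\sup|\nabla w^z|&\le C\Lip u(s,\cdot)+C\sqrt\tau\,\sup|H(z)|,\\
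\sup|\nabla w^z-\nabla w^{z'}|&\le C\sqrt\tau\,\sup|H(z)-H(z')| .
\end{align*}
So $z\mapsto\nabla w^z$ is a contraction of a ball when $\tau$ is small. By the a priori bound, $\tau$ can be chosen independently of $s$. The fixed point extends $u$ to $[s-\tau,T]$. By the Markov property, the extension has the representation \ref{L3} on this whole interval, so it is of class $\cw$. Finitely many steps reach $t=0$.

Any two solutions of linear growth have bounded gradients, so the second estimate shows that they agree on successive short intervals. Finally, $G$ is bounded when the state costs are.
\end{proof}

By Remark~\ref{rem:WC}, the case of bounded data recovers the main theorem of \cite{WC}.

\subsection{Existence and uniqueness of Nash equilibrium}
The verification argument needs only Hypothesis~\ref{hyp:main}.

\begin{lemma}\label{lem:ver}
Let $v$ be a solution of \eqref{eq:Nash} on $[0,T]$ with linear growth. From every initial point $(t,x,k)$, the feedback profile $\alpha_i^*=\hat\alpha_i(\nabla v_i)$ is a Nash equilibrium, with costs $v_i(t,x,k)$.
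\end{lemma}

\begin{proof}
The feedback is locally bounded. By Girsanov's theorem and localization, \eqref{eq:sde} has a weak solution, unique in law, up to explosion. Let $\tau_R$ be the minimum of $T$ and the exit time from $\BB_R$, and put
\[
Y_R=\E\int_t^{\tau_R}|\alpha^*|^2ds,\qquad S_R=\E\sup_{t\le s\le\tau_R}\jb{X_s}.
\]
Gronwall's lemma gives $S_R\le C(\jb x+\sqrt{Y_R})$. It\^o's formula gives
\begin{equation}\label{eq:ver}
v_i(t,x,k)=\E\Big[v_i(\tau_R,X_{\tau_R},I_{\tau_R})+\int_t^{\tau_R}\big(F_i+\ell_i(\alpha_i^*)\big)ds\Big].
\end{equation}
Summing over $i$ and using Lemma~\ref{lem:min}, we get $Y_R\le C'S_R$ with $C'$ independent of $R$. Thus $Y_R$ and $S_R$ are bounded in $R$. There is no explosion, and the profile is admissible.

Under an admissible deviation of player $i$, the definition of $\hat\alpha_i$ gives \eqref{eq:ver} with $\le$ and with her new control in $\ell_i$. In both cases $\sup_s|X_s|$ and $\int_t^T|\alpha_s|^2ds$ are integrable. We conclude by letting $R\to\infty$.
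\end{proof}

\begin{theorem}\label{thm:NE}
Under Hypotheses~\ref{hyp:main} and~\ref{hyp:lip}, the feedback $\alpha^*$ given by Theorem~\ref{thm:main} is a bounded Nash equilibrium from every initial point. If $\alpha$ is any Nash equilibrium from $(t,x,k)$ with bounded strategies, Markovian or not, then $\alpha^i_s=\alpha_i^*(s,X_s,I_s)$ for all $i$, $ds\otimes d\PP$-almost everywhere.
\end{theorem}

\begin{proof}
Only the second claim remains to be proved. Let $\rho$ bound $\alpha$ and $\alpha^*$. All bounded profiles are admissible, by Girsanov's theorem. We work in the augmented filtration $(\mathcal F_s)$ of $(X,I)$. The Brownian motion $W$ is adapted to it, since $\sigma$ is invertible. Let $Y^i_s$ be the expected cost of player $i$ on $[s,T]$ given $\mathcal F_s$. The Kunita--Watanabe decomposition gives
\[
dY^i_s=-\big(F_i+\ell_i(\alpha^i_s)\big)ds+Z^i_s\cdot\sigma\,dW_s+dM^i_s,
\]
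where $Z^i$ is predictable and square integrable, and $M^i$ is a square integrable martingale orthogonal to $W$.

Let player $i$ deviate to $\tilde\alpha=\hat\alpha^\rho_i(Z^i)$. The new law $\tilde\PP$ is equivalent to $\PP$, with a density that has all moments. By Girsanov's theorem and Lemma~\ref{lem:min}, her cost changes by
\[
\tilde\E\int_t^T\big(\ell_i(\tilde\alpha)-\ell_i(\alpha^i)+Z^i\cdot B_i(\tilde\alpha-\alpha^i)\big)ds\le-\lambda\,\tilde\E\int_t^T|\alpha^i-\tilde\alpha|^2ds .
\]
Hence $\alpha^i=\hat\alpha_i^\rho(Z^i)$ almost everywhere. Since $\alpha_i^*=\hat\alpha_i^\rho(\nabla v_i)$, we obtain $|\alpha-\alpha^*|\le C|Z-\nabla v|$ along $(s,X_s,I_s)$.

The process $\Delta^i_s=Y^i_s-v_i(s,X_s,I_s)$ vanishes at $T$. Its drift is
\[
\ell_i(\alpha_i^*)-\ell_i(\alpha^i)-\nabla v_i\cdot\sum_jB_j(\alpha^j-\alpha_j^*).
\]
As $\nabla v$ is bounded, the drift of $\Delta=(\Delta^i)$ has norm at most $C_\rho|Z-\nabla v|$. It\^o's formula for $e^{\gamma s}|\Delta_s|^2$ gives
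\[
0\ge\E\int_t^Te^{\gamma s}\big(\gamma|\Delta|^2-2C_\rho|\Delta||Z-\nabla v|+2\lambda|Z-\nabla v|^2\big)ds .
\]
For large $\gamma$ this forces $Z=\nabla v$, and so $\alpha=\alpha^*$.
\end{proof}

\section{Regime Switching $N$-player Game with Mean Field Interaction}\label{sec:mf}

Let $N\ge2$. Suppose that player $i$ has a private state in $\R^d$, with
\[
dX^i_s=\big(b_0(s,X^i_s,\mu^i_s,I_s)+B_0(s,I_s)\alpha^i_s\big)ds+\sigma_0(s,X^i_s,\mu^i_s,I_s)\,dW^i_s,\qquad\mu^i_s=\frac1{N-1}\sum_{j\ne i}\delta_{X^j_s},
\]
where the $W^i$ are independent. Her running cost is $F_0(s,X^i_s,\mu^i_s,I_s)+\ell_0(s,X^i_s,\mu^i_s,\alpha^i_s,I_s)$ and her terminal cost is $g_0(X^i_T,\mu^i_T,I_T)$. This setting is treated in \cite[Section 3]{WC} for bounded state costs and coefficients with two derivatives in the measure. Neither restriction is needed.

\begin{corollary}
Let all coefficients be Borel. Suppose that $b_0,\sigma_0,F_0,g_0$ are bounded at $(x,\mu)=(0,\delta_0)$ and Lipschitz in $(x,\mu)$ for the Wasserstein distance $W_2$, uniformly in time. Suppose that $B_0$ is bounded, that $\sigma_0$ is continuous and bounded with $\sigma_0\sigma_0^\top$ uniformly positive definite, and that $\ell_0$ vanishes at $\alpha=0$ and satisfies \ref{H3}. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:NE} hold for each $N$.
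\end{corollary}

\begin{proof}
The map $x\mapsto\frac1{N-1}\sum_{j\ne i}\delta_{x^j}$ is $1$-Lipschitz from $\R^{Nd}$ to $(\mathcal P_2(\R^d),W_2)$. So Hypotheses~\ref{hyp:main} and~\ref{hyp:lip} hold with $n=Nd$.
\end{proof}

For example, one may take a drift linear in $x$ and $g_0(x,\mu,k)=c_k\int|x-y|\,\mu(dy)$, with constants $c_k$ of any size and sign.

\section{Costs of Sublinear and of Linear Growth}\label{sec:growth}

We now drop Hypothesis~\ref{hyp:lip}. Both results of this section use the following compactness property.

\begin{lemma}\label{lem:compact}
For $j\ge1$ let $v^j$ solve \eqref{eq:Nash} on $[0,T]\times\BB_j$. Suppose that $\|v^j\|(t,x)\le\Phi(x)$, where $\Phi$ is locally bounded and independent of $j$. Then \eqref{eq:Nash} has a solution on $[0,T]\times\R^n$ with $\|v\|\le\Phi$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:grad} with $c=0$, $\nu=0$, $\tilde\beta=b+\beta$ and $r_i=\ell_i(\alpha_i)+F_i$. On each set $[0,T)\times\BB_R$ it bounds $\nabla v^j$, and hence $\cl^0v^j$, uniformly for large $j$. By the interior $W^{1,2}_p$ estimates and compact embedding, a subsequence converges on $[0,T)\times\R^n$, weakly in $W^{1,2}_{p,\mathrm{loc}}$ and locally uniformly together with its gradient. The limit satisfies the equations.

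It\^o's formula, stopped at the exit from $\BB_1(x)$, gives $|v^j(t,x,k)-g(x,k)|\le C'\sqrt{T-t}$ for $x\in\BB_R$, with $C'$ independent of large $j$. So the limit is continuous up to $T$ and takes the terminal values.
\end{proof}

\subsection{Existence for sublinear costs}

\begin{theorem}\label{thm:sub}
Assume Hypothesis~\ref{hyp:main}. There is $\theta_0>0$, depending only on $n,m,N,T,L,\lambda$, with the following property. If
\[
|F_i|+|g_i|\le A_0+\theta_0\jb x\qquad\text{for all $i$ and some }A_0<\infty,
\]
then \eqref{eq:Nash} has a solution of linear growth on $[0,T]\times\R^n$, and the game has a Markovian Nash equilibrium. In particular this holds for every $T$ if the state costs are $o(|x|)$ as $|x|\to\infty$.
\end{theorem}

\begin{proof}
Multiply $b,F_i,g_i$ by a function in $C_c^\infty(\R^n;[0,1])$ that equals $1$ on $\BB_j$. The new data satisfy Hypothesis~\ref{hyp:lip} with a constant depending on $j$, so Theorem~\ref{thm:main} gives a bounded solution $v^j$. They satisfy \ref{H1}--\ref{H3} with the original constants.

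Apply Proposition~\ref{prop:double} to $v^j$ with $G=0$, $\Gamma=0$ and $s=\tau=T$. For $\mu(R)=K(R)/R$ we obtain
\[
\mu(R)\le C_2\Big(\theta_0+\frac{1+A_0+\mu(2R)}R+\mu(2R)^3\Big),
\]
with $C_2$ independent of $j$, $A_0$ and $\theta_0$. Choose $\mu_*\in(0,1]$ with $C_2\mu_*^2\le\frac13$, and set $\theta_0=\mu_*/(3C_2)$. Choose $R_0\ge1$ with $C_2(2+A_0)/R_0\le\mu_*/3$. Then for $R\ge R_0$, the bound $\mu(2R)\le\mu_*$ implies $\mu(R)\le\mu_*$.

Since $v^j$ is bounded, $\mu(R)\to0$ as $R\to\infty$. By downward induction, $\mu(R)\le\mu_*$ for all $R\ge R_0$. Thus $\|v^j\|\le R_0+e^{\kappa T}\jb x$ for every $j$. Lemmas~\ref{lem:compact} and~\ref{lem:ver} finish the proof.
\end{proof}

\subsection{Nonexistence for costs of linear growth}
In this subsection there is a single regime, and
\begin{equation}\label{eq:setting}
N=n=2,\qquad m=1,\qquad T=1,\qquad\sigma=\sqrt2\,\mathrm{Id},\qquad\ell_i=\tfrac12\alpha^2 .
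\end{equation}
We write $x=(y,z)$ and $\ch=\partial_t+\Delta$. The $B_i$ are vectors in $\R^2$, and \eqref{eq:Nash} reads
\begin{equation}\label{eq:two}
\ch v_i+(b+B_1\alpha_1+B_2\alpha_2)\cdot\nabla v_i+\tfrac12\alpha_i^2+F_i=0,\qquad\alpha_i=-B_i\cdot\nabla v_i .
\end{equation}
We first construct explicit games, supported in strips, in which the value of player 1 is far larger than the data. The value of player 2 has a thin transition layer along $y=0$. Inside the layer her control is large and drives the state towards large $z$, where player 1 has a high terminal cost. Player 1 must either bear that cost or pay heavily to move the state away from the layer.

\begin{lemma}\label{lem:block}
There is an absolute constant $C$ with the following property. For every integer $p\ge1$ and all sufficiently large $R$ there are $R'>R$, Borel functions $b,B_i,F_i$, and smooth bounded functions $V_1,V_2$ with bounded gradients, all defined on $[0,1]\times\R^2$ and vanishing outside $\{R\le z\le R'\}$, such that:
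\begin{enumerate}[label={(\roman*)}]
\item $V=(V_1,V_2)$ satisfies \eqref{eq:two} at every point;
\item $B_i$ has compact support, $|B_i|\le C$, and $|b|+|F_i|+|V_i(1,\cdot)|\le C|z|$;
\item $V_1(0,x)>p\jb x^p$ at $x=(0,R^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $C$ and the constants in $O(\cdot)$ are absolute, provided $R$ is large in terms of $p$. We work in the strip $R\le z\le R'$ and set everything equal to zero outside it.

\emph{Step 1: the value functions.} Choose $p'>3$ and $\vartheta\in C_c^\infty((2,p'))$ with $\vartheta\ge0$, $\vartheta(3)=p$ and $\vartheta'\ge-\frac1{16}$. Put $R'=2R^{p'}$ and
\[
\psi(z)=1+(\log R)\,\vartheta\Big(\frac{\log z}{\log R}\Big),\qquad\phi(t,z)=\frac{\psi}{1+t\psi},\qquad\omega(t,z)=\phi^2\sqrt z .
\]
Then $\psi=1$ outside $[2R,R'/2]$ and $z\psi'\ge-\frac1{16}$. For large $R$ we also have $\psi+|z\psi'|+|z^2\psi''|\le z^{1/10}$. It follows that
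\begin{gather*}
\tfrac12\le\phi\le z^{1/10},\quad\phi_t=-\phi^2,\quad z\phi_z\ge-\tfrac1{16},\quad|\phi_z|\le z^{-9/10},\quad|\phi_{zz}|\le3z^{-9/5},\\
\tfrac14\sqrt z\le\omega\le z^{7/10},\quad\omega_t=-2\phi\omega,\quad|\omega_z|\le C\omega z^{-9/10},\quad|\omega_{zz}|\le C\omega z^{-9/5}.
\end{gather*}
Let $\chi(z)\in[0,1]$ be smooth, supported in $[R,R']$ and equal to $1$ on $[2R,R'/2]$, with $|z\chi'|+|z^2\chi''|\le C$. Define
\[
V_1=\chi(z)\,z\,e^{8\phi}\sech y,\qquad V_2=\chi(z)\,z\tanh(\omega y).
\]
These functions are smooth and bounded, with bounded gradients. Since $\phi(1,\cdot)\le1$, we have $|V_i(1,\cdot)|\le e^8z$. Since $\phi(0,\cdot)=\psi$, we have $V_1(0,0,R^3)\ge R^{3+8p}$, which gives (iii).

For $2R\le z\le R'/2$, differentiation gives $-\ch V_1=V_1\big(8\phi^2-1+2\sech^2y+O(1/z)\big)$. So in this range
\begin{equation}\label{eq:V1}
0\le-\ch V_1\le C\phi^2V_1,\qquad\partial_yV_1=-V_1\tanh y,\qquad\partial_zV_1\ge\frac{V_1}{2z}.
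\end{equation}
In the same range,
\begin{equation}\label{eq:V2}
\partial_yV_2=z\omega\sech^2(\omega y),\qquad|\partial_zV_2|\le Cz^{1/10},\qquad-\ch V_2=c_0\,\partial_yV_2,
\end{equation}
where
\begin{align*}
c_0&=2\Big(\omega+\frac{y^2\omega_z^2}\omega\Big)\tanh(\omega y)-\frac y\omega\Big(\omega_t+\frac{2\omega_z}z+\omega_{zz}\Big)\\
&=2\omega\tanh(\omega y)+O\big(\phi(1+y^2)\big).
\end{align*}

\emph{Step 2: the total drift.} We choose a field $c=(c^y,c^z)$ with $|c^y|\le4\omega$, and put
\[
E_i=-\ch V_i-c\cdot\nabla V_i .
\]
There are four regions. In each of them we shall have, for some $E$ and $\gamma$,
\begin{equation}\label{eq:E1}
E_1=E+O(z),\qquad0\le E\le\gamma|\partial_yV_1|,\qquad\gamma\le C\min\{z,\sqrt z+|\partial_yV_1|\}.
\end{equation}
In the first three we shall also have $c^z=0$ and $E_2=O(z)$.

(a) Let $z\notin[2R,R'/2]$, so that $\phi=1/(1+t)$. Take $c=(2\omega\tanh(\omega y),0)$. Then $\partial_y^2V_2+c^y\partial_yV_2=0$, so $E_2=-\partial_tV_2-\partial_z^2V_2=O(z)$. Also $\ch V_1=O(z)$. Hence \eqref{eq:E1} holds with $E=-c^y\partial_yV_1$ and $\gamma=2\sqrt z$.

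In the remaining regions $2R\le z\le R'/2$, and we take $E=E_1$.

(b) For $|y|>1$ take $c=0$. By \eqref{eq:V1}, \eqref{eq:E1} holds with $\gamma=C\phi^2$. By \eqref{eq:V2}, $|E_2|\le Cz\,\omega^2y^2e^{-2\omega|y|}\le Cz$.

(c) For $1/\omega<|y|\le1$ take $c=(c_0,0)$, so that $E_2=0$. For large $R$, $c_0$ has the sign of $y$ and $|c_0|\le3\omega$. Hence $E_1=-\ch V_1+|c_0||\partial_yV_1|\ge0$. Moreover
\[
|\partial_yV_1|\ge\frac{V_1}{2\omega}\ge\frac{\sqrt z\,e^{8\phi}}{4\phi^2}\ge\frac{\phi^4\sqrt z}C .
\]
So \eqref{eq:E1} holds with $\gamma=C\phi^2\omega=C\phi^4\sqrt z$.

(d) For $|y|\le1/\omega$ take
\[
c^y=c_0-\omega,\qquad c^z=-\frac{\ch V_1+c^y\partial_yV_1}{\partial_zV_1}.
\]
Then $E_1=0$, and we take $\gamma=0$. Since $|c^y\partial_yV_1|\le4V_1$, \eqref{eq:V1} gives $|c^z|\le C\phi^2z$. By \eqref{eq:V2},
\[
E_2=\omega\,\partial_yV_2-c^z\partial_zV_2=\phi^4z^2\sech^2(\omega y)+O(\phi^2z^{11/10}).
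\]
Thus $\phi^4z^2/C\le E_2\le C\phi^4z^2$ for large $R$.

\emph{Step 3: the coefficients.} Where $|\partial_yV_1|\le\sqrt z$, put $B_1=0$ and $\alpha_1=0$. There $E_1=O(z)$ by \eqref{eq:E1}. The rest of the strip is a bounded set, and on it we put
\[
\alpha_1=\sqrt{2E},\qquad B_1=\Big(-\frac{\alpha_1}{\partial_yV_1},\,0\Big).
\]
By \eqref{eq:E1}, $|B_1|^2\le2\gamma/|\partial_yV_1|\le C$ and $|B_1\alpha_1|\le2\gamma\le Cz$.

Outside region (d) put $B_2=0$ and $\alpha_2=0$. In region (d) put
\[
\alpha_2=\sqrt{2E_2},\qquad B_2^z=\frac{c^z}{\alpha_2},\qquad B_2^y=-\frac{\alpha_2+B_2^z\,\partial_zV_2}{\partial_yV_2}.
\]
There $\alpha_2$ is comparable to $\phi^2z$, and $\partial_yV_2$ to $\phi^2z^{3/2}$. Hence $|B_2^z|\le C$, $|B_2^y|\le Cz^{-1/2}$ and $|B_2^y\alpha_2|\le C\omega$.

In all cases $\alpha_i=-B_i\cdot\nabla V_i$. Finally set
\[
F_i=E_i-\tfrac12\alpha_i^2,\qquad b=c-B_1\alpha_1-B_2\alpha_2 .
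\]
Then \eqref{eq:two} holds by construction, and $F_i=O(z)$. The $z$-component of $b$ vanishes and its $y$-component is $O(z)$. This proves (i) and (ii).
\end{proof}

\begin{theorem}\label{thm:counter}
In the setting \eqref{eq:setting} there are bounded Borel $B_i$, Borel $b,F_i$ and smooth $g_i$, with $|b|+|F_i|+|g_i|\le C\jb x$, for which \eqref{eq:Nash} has no solution of polynomial growth on $[0,1]\times\R^2$. These data satisfy Hypothesis~\ref{hyp:main}.
\end{theorem}

\begin{proof}
For $p=1,2,\dots$ we choose a block from Lemma~\ref{lem:block} with parameter $p$, so that the strips are disjoint and move to infinity. Suppose the first $p$ blocks have been chosen. Let $V^{(p)}$ be the sum of their value functions. Let $\Sigma_p$ be the system \eqref{eq:two} whose coefficients are the sums of their coefficients, with terminal data $V^{(p)}(1,\cdot)$. Since the strips are disjoint, $V^{(p)}$ solves $\Sigma_p$. The data of $\Sigma_p$ are bounded and satisfy Hypothesis~\ref{hyp:lip}, with a constant depending on $p$.

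Let $v$ be any solution of $\Sigma_p$ with polynomial growth. The $B_i$ have compact support and $\nabla v$ is locally bounded, so $\ch v_i+b\cdot\nabla v_i$ is bounded. It\^o's formula for the diffusion with the bounded drift $b$ shows that $v$ is bounded. By Theorem~\ref{thm:main}, $v=V^{(p)}$. By Lemma~\ref{lem:block}(iii), no solution of $\Sigma_p$ on $[0,1]\times\R^2$ therefore satisfies
\begin{equation}\label{eq:poly}
\|v\|\le p\jb x^p .
\end{equation}
By Lemma~\ref{lem:compact} there is $r_p\ge p$ such that no solution of $\Sigma_p$ on $[0,1]\times\BB_{r_p}$ satisfies \eqref{eq:poly}. We place all later blocks in $\{z>r_p\}$, beyond the strips already used.

Now sum the data of all the blocks. The constant in Lemma~\ref{lem:block}(ii) is absolute, so the stated bounds hold. For every $p$ the resulting system coincides with $\Sigma_p$ on $\BB_{r_p}$. A solution of polynomial growth would satisfy \eqref{eq:poly} for some $p$, which contradicts the choice of $r_p$.
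\end{proof}

\begin{remark}
The example uses control coefficients that are only measurable and a drift that is not Lipschitz. It shows that the growth condition of Theorem~\ref{thm:sub} is sharp in order within the class of Hypothesis~\ref{hyp:main}. It does not decide whether faster growth is allowed for the constant coefficient system \eqref{eq:model}.
\end{remark}

\section{Conclusion}
Under Hypothesis~\ref{hyp:main}, the boundedness assumptions in the well-posedness theorem of \cite{WC} can be replaced by Lipschitz conditions, for any number of players and any horizon. The gradient bound does not depend on the Markov chain, and the equilibrium is unique among bounded closed-loop strategies. Without the Lipschitz conditions, the Nash system remains solvable for state costs of sublinear growth, and it can fail to have a solution of polynomial growth for state costs of linear growth. Uniqueness in the sublinear case remains open. Our constants depend on $N$, so the estimates do not by themselves address the mean field limit.

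\end{document}
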